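# Mind Change Speed-up with Limited Information about the Numbering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider learning in the limit, from positive data, of indexed families in which any two languages are equal or incomparable. In the worst case such a family requires about $\log n$ mind changes on the languages with indices up to $n$. If equality of its languages is decidable, any unbounded non-decreasing recursive bound can be met. We determine the worst-case trade-off between these extremes. Given a non-decreasing recursive $q$, the learner may ask $q(n)$ questions to an arbitrary oracle or, alternatively, make $2^{q(n)}$ equality tests on the numbering. For both resources and every such $q$, we find the optimal number of mind changes within a factor of $4/3$. For $q(n)\sim\theta\log n$ we find the exact leading term: it is $(1-\theta)\log n$ if $\theta<1$, and $\log\log n/\log\theta$ if $\theta>1$. For $q(n)=\log n+(\lambda+o(1))\sqrt{\log n}$ it is $\gamma(\lambda)\sqrt{\log n}$, where $\gamma$ is given explicitly in terms of the binary entropy function. In particular, the optimal leading term with linearly many equality tests is approximately $1.80\sqrt{\log n}$.

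**Keywords:** Inductive inference, indexed families, mind changes, speed-up, bounded queries.

## 1 Introduction

This paper concerns Gold's model of learning languages from positive data [Gol67]. A learner reads the elements of a language in arbitrary order and outputs grammars, which must converge to a correct one. The target comes from an indexed family $L_0,L_1,\ldots$, that is, a numbering in which membership is uniformly decidable. The efficiency of a learner $\mathbf M$ is measured by $\mathbf F_{\mathbf M}(n)$, the largest number of mind changes that it makes on any of $L_0,\ldots,L_n$.

This measure goes back to Bārzdiņš and Freivalds [BF72]. They showed that its worst-case value for numberings of total functions is $(1+o(1))\log n$. Bārzdiņš, Kinber and Podnieks [BKP74] showed that it can be made to grow more slowly than any given unbounded non-decreasing recursive function, if equality of functions in the numbering is decidable. These results are surveyed in [FBP91], and less effective numberings are studied in [AS94].

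Jain and Kinber [JK13] carried the theory over to families whose languages are pairwise equal or incomparable. We call such families *antichains*. They proved that decidable equality again gives arbitrary speed-up (their Theorem 4), and that without it the worst case is $(1+o(1))\log n$ (their Theorems 11 and 12). They also observed that their faster learners draw more and more information from the numbering, and asked how this information can be measured and how it trades against mind changes.

We answer this question for antichains, in the worst case, under two measures. In both, whatever can be computed from the numbering is free. The first measure counts *tests* "is $L_i=L_j$?", which are what the learner of Jain and Kinber uses. The second counts *questions* to an arbitrary oracle, and so covers every kind of yes/no information about the numbering. Let $q$ be non-decreasing and recursive. On a target with index at most $n$, we allow $2^{q(n)}$ tests or $q(n)$ questions. The rates below are the same for the two resources.

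Define $n_0=0$ and $n_{j+1}=2^{q(n_j)+j}$, and let $J_q(n)$ be the largest $j$ with $n_j\le n$. We show that $\frac43J_q(n)+O(1)$ mind changes suffice for every antichain, and that $\frac43$ cannot be replaced by a constant below $1$ (Theorem 9). For questions, a single antichain requires $J_q(n)-O(1)$ mind changes for all $n$, whatever $q$ and the oracle are. Thus the logarithmic lower bound of [JK13] keeps its leading term against learners that ask $o(\log n)$ arbitrary questions, and no recursive supply of questions gives arbitrary speed-up (Corollary 10).

We then determine exact constants. If $q(n)\sim\theta\log n$ with $\theta<1$, the optimal leading term is $(1-\theta)\log n$, so that each question saves one mind change. If $\theta>1$, it drops to $\log\log n/\log\theta$ (Theorem 11). Between these cases lies the range $q(n)=\log n+(\lambda+o(1))\sqrt{\log n}$, where the optimal leading term is $\gamma(\lambda)\sqrt{\log n}$ for an explicit function $\gamma$ (Theorem 12). With $H$ denoting binary entropy,
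$$\gamma(0)=\sqrt{\frac{2}{\max_\rho \rho H(\rho)}}\approx1.80 .$$
Here "optimal" means that every larger constant can be achieved on all antichains, while for every smaller constant there is an antichain on which each learner within the budget exceeds the bound infinitely often.

Our learners build on the weighted majority method of [BF72]. For a recent use of weights on a growing window of languages, see [KPR26]. The additional ingredient here is a potential function that can be reduced by both questions and conjectures, in any order. Our lower bounds refine the repeated splitting of sets of indices used in [FBP91, JK13].

Learners with oracles, including learners that ask finitely many questions or make a constant number of mind changes, were studied in [GP89, FGJ+94]. That work concerns which classes become learnable, rather than growth rates along a numbering. An exponential relation between tests and questions is suggested by the fact that $2^k-1$ parallel queries to the halting problem can be replaced by $k$ sequential ones [BGGO93]. Our tests are adaptive and interleaved with the data, so we treat the two resources separately.

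## 2 Preliminaries

We write $N$ for the set of natural numbers, $\langle\cdot,\cdot\rangle$ for a computable pairing bijection, and $K$ for the halting problem. Grammars are indices in a fixed acceptable numbering of the recursively enumerable sets. Logarithms are to base $2$. In asymptotic bounds, the finitely many undefined values are taken to be $0$. For a sequence $z$, we write $z[a]$ for its first $a$ terms. Let
$$H(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho),\qquad H(0)=H(1)=0.$$

An *indexed family* is a sequence $\mathcal L=(L_i)_{i\in N}$ of subsets of $N$ for which "$x\in L_i$" is decidable. It is an *antichain* if $L_i\subseteq L_j$ implies $L_i=L_j$. A language may have many indices. A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ in which exactly the numbers in $L$ occur.

**Definition 1** An *oracle learner* $\mathbf M$ consists of an oracle machine and a set $A$ used as its oracle. It maps finite sequences to grammars or to the symbol $?$. It *learns* $\mathcal L$ if, for every text $T$ for every $L_i$, all values $\mathbf M(T[r])$ are defined and converge to a grammar for $L_i$. It is an *equality learner* if $A=\{\langle i,j\rangle:L_i=L_j\}$.

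The conjectured grammars do not use the oracle. A *mind change* on $T$ is an $r$ with $?\ne\mathbf M(T[r])\ne\mathbf M(T[r+1])$. Let $\mathbf F_{\mathbf M}(n)$ be the supremum of the number of mind changes over all texts for $L_0,\ldots,L_n$. Let $\mathbf Q_{\mathbf M}(n)$ be the supremum, over the same texts $T$, of the total number of distinct queries in the computations $\mathbf M(T[0]),\mathbf M(T[1]),\ldots$

**Definition 2** Suppose $q:N\to N$ is non-decreasing and recursive, and $g$ is a real-valued function on $N$. Consider the following statements.

(i) Every antichain is learnt by an oracle learner $\mathbf M$ with $\mathbf Q_{\mathbf M}(n)\le q(n)$ and $\mathbf F_{\mathbf M}(n)\le g(n)+O(1)$ for all $n$.

(ii) Every antichain is learnt by an equality learner $\mathbf M$ with $\mathbf Q_{\mathbf M}(n)\le 2^{q(n)}$ and $\mathbf F_{\mathbf M}(n)\le g(n)+O(1)$ for all $n$.

We call $g$ *sufficient for $q$* if both hold, and *insufficient for $q$* if neither holds.

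From now on, $q$ always denotes a non-decreasing recursive function.

## 3 Mind Change Speed-up with Few Questions or Tests

All our upper bounds come from the next theorem. The idea is that a wrong conjecture can be useful in two ways. It can reduce the weight of the remaining candidates. It can also eliminate the least candidate, whose index limits how much the learner may ask. We arrange that a fraction $\rho$ of the conjectures eliminate the least candidate. Since the data are left to decide which conjectures these are, each conjecture also gains about $H(\rho)$ bits of weight.

**Theorem 3** *Suppose $\rho\in(0,1)$ is rational, and $0=m_0<m_1<\cdots$ is a recursive sequence with*
$$\limsup_{j\to\infty}\frac{\log m_{j+1}-q(m_j)}{j}<\frac{H(\rho)}{\rho}.\tag{1}$$
*Let $J(n)=\max\{j:m_j\le n\}$. Then $J/\rho$ is sufficient for $q$.*

**Proof.** Fix an antichain and a text for one of its languages. An index $i$ is *refuted* once a number outside $L_i$ has been read. Indices of the target are never refuted. All other indices are eventually refuted, because the family is an antichain.

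We describe a procedure that reads the text and issues conjectures. On an input of length $r$, the learner runs it for $r$ steps and outputs its latest conjecture, or $?$ if there is none.

*The state.* For $m_j\le i<m_{j+1}$, let
$$w_i=\frac1{(j+2)(j+3)(m_{j+1}-m_j)}>\frac1{(j+3)^2m_{j+1}}.$$
These weights sum to $1/2$. The tails $\tau(u)=\sum_{i\ge u}w_i$ are computable positive rationals tending to $0$.

The procedure keeps a number $u$, a set $S\subseteq[0,u)$, a rational $D$, and a finite list of *credits*. A credit is a positive rational together with a decision procedure for a language that has an index in $S$. The elements of $S\cup[u,\infty)$ are the *survivors*.

A *class* is an equivalence class of $S$ under the relation $L_i=L_{i'}$. A subset of $S$ is *saturated* if it is a union of classes. Put $\Phi(\emptyset)=0$, and for non-empty saturated $Y$ put
$$\Phi(Y)=\sum_{i\in Y,\ i\ne\min Y}w_i\;-\;(\text{total credit on languages with an index in }Y).$$
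We maintain the following invariants.

- (I1) Every index of the target is a survivor.
- (I2) $\Phi(Y)\ge0$ for every class $Y$.
- (I3) $\Phi(S)+\tau(u)<D$.

Initially $u=0$, $S=\emptyset$, $D=1$, and there are no credits. For disjoint non-empty saturated sets $Y,Y'$ we have
$$\Phi(Y\cup Y')=\Phi(Y)+\Phi(Y')+w_{\max\{\min Y,\min Y'\}}.\tag{2}$$
Hence (I2) makes $\Phi$ non-negative, monotone and superadditive on saturated sets.

For a binary string $v$, let $S_v$ consist of those $i\in S$ for which $v$ is a prefix of the characteristic sequence of $L_i$. This set is saturated. Both $S_v$ and $\Phi(S_v)$ are computable from the state and $v$. We use four operations.

*Widen.* Repeatedly add $u$ to $S$ and increase $u$ by one, until $S\ne\emptyset$ and $\Phi(S)+2\tau(u)<D$.

Adding $u$ either enlarges a class or creates a class with potential $0$, so (I2) is preserved. It does not increase $\Phi(S)+\tau(u)$. Thus (I3) is preserved, and the operation terminates because $\tau(u)\to0$.

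*Narrow$(k)$.* Read the text until all unrefuted members of $S$ lie in one set $S_v$ with $|v|=k$. Replace $S$ by this set, or by $\emptyset$ if all its members are refuted. Drop the credits whose languages no longer have an index in $S$.

This operation terminates and preserves the invariants.

*Ask.* Widen, and put $\delta=D/2-\tau(u)$. Then $0\le\Phi(S)<2\delta$. Call $v$ *heavy* if $\Phi(S_v)\ge\delta$. Prefixes of heavy strings are heavy, and there is at most one heavy string of each length. Ask $K$ whether there is a length with no heavy string.

If there is, find such a length $k$ and perform Narrow$(k)$. Otherwise the heavy strings form an infinite computable path. Along this path $S_v$ eventually equals a single class $Y$, and $\Phi(Y)\ge\delta$. The path gives a decision procedure for the language of $Y$. Place a credit $\delta$ on that language; this preserves (I2).

In both cases we now have $\Phi(S)<\delta$. Replace $D$ by $D/2$. Thus one question halves $D$ and preserves the invariants.

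*Guess$(D_0,D_1)$*, where $D_0,D_1\ge0$ and $D_0+D_1=D$. Widen, and put $\ell=\min S$ and $\delta_e=D_e-\tau(u)$ for $e=0,1$. Then $0\le\Phi(S)<\delta_0+\delta_1$. Call a saturated set $Y$ *safe* if
$$\Phi(Y)<\delta_0,\qquad\text{or}\qquad \ell\notin Y\text{ and }\Phi(Y)<\delta_1 .$$
The empty set is safe, and saturated subsets of safe sets are safe. Two disjoint saturated sets cannot both be unsafe: one of them omits $\ell$, so their potentials would sum to at least $\delta_0+\delta_1$.

Define a computable path, starting from the empty string. From $v$, move to the child $v'$ for which $S_{v'}$ is unsafe, if there is one. Otherwise move to the first child with $S_{v'}\ne\emptyset$. All sets along the path are non-empty and $S$ is finite, so the path is the characteristic sequence of a language $P$ of the family. Moreover, $S_v$ is safe for every $v$ off the path.

Conjecture a grammar for $P$, and wait until some $x\notin P$ is among the data read. If this happens, perform Narrow$(x+1)$. The new $S$ is empty or is $S_v$ for some $v$ off the path, so it is safe. The *outcome* is $e=0$ if now $\Phi(S)<\delta_0$, and $e=1$ otherwise. Replace $D$ by $D_e$.

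The invariants are preserved. In particular, an outcome $e$ with $D_e=0$ is impossible. On outcome $1$, the whole class of $\ell$ has been removed.

*The schedule of guesses.* We have $\log\binom b{\rho b}=(H(\rho)+o(1))b$. So we can choose integers $b,r$ with $r/b=\rho$ such that, for $B=\binom br$, the number $(\log B)/r$ exceeds the left side of (1). We can then choose $b_0$ so that, for all $j$,
$$2^{-b_0}B^{1-j/r}\le\Delta_j:=\frac{2^{q(m_j)}}{(j+3)^4m_{j+1}}.$$

First perform Guess$(D/2,D/2)$ a total of $b_0$ times. Then perform guesses in blocks of $b$. If $b'$ guesses remain in the current block, and the block has so far had $r-r'$ outcomes $1$, perform
$$\text{Guess}\big((1-r'/b')D,\ (r'/b')D\big).$$
Outcomes with $D_e=0$ are impossible, so each completed block has exactly $r$ outcomes $1$. Its guesses multiply $D$ by $r!(b-r)!/b!=1/B$, as in enumerative coding [Cov73].

*Phase* $0$ begins just before the first block. Phase $j>0$ begins just after the $j$-th outcome $1$ within the blocks. When phase $j$ begins, at least $j/r-1$ blocks are complete. Hence the guesses so far have multiplied $D$ by at most $\Delta_j$.

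At the beginning of each phase, the procedure makes an inquiry, described below for each resource. We show by induction that
$$\text{throughout phase }j,\text{ every survivor is at least }m_j.\tag{3}$$
This is trivial for $j=0$. Note that the set of survivors never grows.

*Inquiry by questions.* At the beginning of phase $j$, perform Ask until it has been performed $q(m_j)$ times in total. From then on, $D\le 2^{-q(m_j)}\Delta_j<w_i$ for all $i\in[m_j,m_{j+1})$.

Consider the guess that ends phase $j$. Suppose that the least survivor $i$ after it lies in $[m_j,m_{j+1})$, and look at the state just before its Narrow operation. If $i\ge u$, then $\tau(u)\ge w_i>D$. If $i<u$, then $i$ is the minimum of a saturated subset of $S$ that omits $\min S$, so (2) gives $\Phi(S)\ge w_i>D$. Both cases contradict (I3). This proves (3) for $j+1$.

*Inquiry by tests.* In this version Ask is never used, so there are no credits. At the beginning of phase $j$, add indices as in Widen until $u\ge m_{j+1}$. Let $G=S\cap[0,m_{j+1})$. By (3), all members of $G$ have weight greater than $1/((j+3)^2m_{j+1})$. Since $\Phi(S)<\Delta_j$,
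$$\operatorname{card}(G)-1\le 2^{q(m_j)}/(j+3)^2.$$

Divide $G$ into singleton groups. While at least two groups remain, test representatives of two groups for equality. If their languages are equal, merge the groups. Otherwise read the text until one representative is refuted, and delete its group from $S$. With no credits, such deletions preserve the invariants. Each test reduces the number of groups, so at most $2^{q(m_j)}/(j+3)^2$ tests are made.

All survivors below $m_{j+1}$ now lie in one class. As long as any of them remains, this is the class of $\min S$. The next outcome $1$ therefore removes them, which proves (3) for $j+1$.

*Counting.* Suppose the target has an index at most $n$. By (I1) and (3), only phases $j\le J(n)$ are entered. So the first version asks at most $q(n)$ questions, and the second makes at most $2^{q(n)}\sum_j(j+3)^{-2}<2^{q(n)}$ tests.

In both versions there are at most $b_0+b+J(n)/\rho$ guesses. The only wait that can last forever is the wait for a datum outside a conjectured language $P$. Hence the last such $P$ contains the target. It belongs to the antichain, so it equals the target. ∎

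**Remark 4** Both learners conjecture only languages of the family. Also, the questions in Ask can be answered from the equality relation on $S$. That relation lets one find a length $k$ at which all distinct languages of $S$ have separated, and it then suffices to look for a heavy string of length $k$. So the questions concern only the equality problem of the numbering.

## 4 Lower Bounds for Mind Change Speed-up

We now show that an adversary can force a learner through essentially the process of Section 3. The adversary keeps an index $\ell$ and a reserve of indices whose languages have so far copied $L_\ell$. Each conjecture makes it divide the reserve between $L_\ell$ and a new language. The following definition records the resulting growth of indices.

**Definition 5** Suppose $\rho\in(0,1)$ is rational. For a binary string $z$ with $j$ ones, let $p(z)=\rho^j(1-\rho)^{|z|-j}$. A *$(q,\rho)$-run* consists of an infinite binary sequence $z$ with infinitely many ones and numbers $\ell_0,\ell_1,\ldots$ such that, for some constant $C$ and all $a$,
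$$\ell_{a+1}=\ell_a\ \text{ if }z(a)=0,\qquad \ell_{a+1}\le\frac{C\,2^{q(\ell_a)}}{p(z[a])}\ \text{ if }z(a)=1.$$

We need a way of dividing reserves. Given $\rho$, put $d=2/\min\{\rho,1-\rho\}$. For $\delta>0$ and $t\ge0$, call $X\subseteq N$ *$(\delta,t)$-dense* if
$$\operatorname{card}(X\cap[0,m))\ge\delta m-d-t\quad\text{for all }m.$$
To *split* $X=\{x_0<x_1<\cdots\}$ with shares $1-\sigma$ and $\sigma$, put $x_k$ into the second part if $\lfloor(k+1)\sigma\rfloor>\lfloor k\sigma\rfloor$, and into the first part otherwise. This is effective for recursive $X$ and rational $\sigma$.

**Proposition 6** *Suppose $X$ is $(\delta,t)$-dense.*

*(a) $\min X\le(d+t)/\delta$.*

*(b) Removing at most $t'$ elements from $X$ leaves a $(\delta,t+t')$-dense set.*

*(c) If $X$ or $X\setminus\{\min X\}$ is split, a part with share $\sigma\in\{1/2,\rho,1-\rho\}$ is $(\sigma\delta,t)$-dense.*

**Proof.** For (a), take $m=\min X$. Part (b) is immediate. For (c), a part with share $\sigma$ receives at least $\sigma k-1$ of the first $k$ elements. So it has at least $\sigma(\delta m-d-t-1)-1$ elements below $m$. This is at least $\sigma\delta m-d-t$, because $(1-\sigma)d\ge2$. ∎

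Both constructions below have the following form. Partition $N$ into the *cells*
$$C_k=\{n:n+1\equiv2^k\pmod{2^{k+1}}\}.$$
The set $C_k\setminus\{\min C_k\}$ is $(2^{-k-1},0)$-dense. Every index has a *leader*, initially the least element of its cell. At the beginning of stage $s$, define $f_n(s)$ to be the current leader of $n$. Put
$$L_n=\{\langle s,f_n(s)\rangle:s\in N\},$$
and let $T_n$ be the text that lists $L_n$ in order of $s$. Leaders will be uniformly computable, so this is an indexed family. It consists of graphs of total functions, so it is an antichain.

Leaders change only by *branching* a pair $(\ell,X)$. Here $X$ is an infinite recursive set, $\ell\notin X$, and $\ell$ leads itself and all of $X$. Put $\ell'=\min X$, and split $X\setminus\{\ell'\}$ into $X_0,X_1$ with shares $1-\rho,\rho$. Make $\ell'$ the leader of itself and of $X_1$.

The partition of $N$ by leaders is only ever refined. Thus $L_i=L_j$ if and only if $i$ and $j$ always have the same leader. After a branching at stage $s$, we have $T_\ell[s+1]=T_{\ell'}[s+1]$ and $L_\ell\ne L_{\ell'}$.

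In the first construction the oracle is unknown. The adversary therefore prepares for both answers to each question, giving half of its reserve to each.

**Theorem 7** *There is an antichain $\mathcal U$ with the following property. Suppose an oracle learner $\mathbf M$ learns $\mathcal U$, $\mathbf Q_{\mathbf M}\le q$, and $\rho\in(0,1)$ is rational. Then there is a $(q,\rho)$-run with $\mathbf F_{\mathbf M}(\ell_a)\ge a$ for all $a$.*

**Proof.** Effectively assign the cells to all pairs consisting of an oracle machine and a rational $\rho\in(0,1)$. Each cell has, at any time, finitely many *threads* $(\ell,X,\psi,z,r,h)$ with pairwise disjoint reserves $X$. Here $\psi$ is a finite table of oracle answers, $z$ is a binary string, $r\in N$, and $h$ is a grammar or $?$. The initial thread of $C_k$ has $\ell=\min C_k$, $X=C_k\setminus\{\ell\}$, empty $\psi$ and $z$, $r=0$ and $h={?}$.

At stage $s$, each thread in a cell $C_k$ with $k\le s$ simulates the machine of its cell on $T_\ell[r],\ldots,T_\ell[s]$, in this order. It runs for at most $s$ steps in total and answers queries by $\psi$. It stops at the first of the following events, if one occurs.

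1. The machine asks a query outside the domain of $\psi$. Split $X$ with equal shares. Replace the thread by two threads, one with each part, extending $\psi$ by the two possible answers.
2. The machine outputs some $h'\notin\{?,h\}$ on $T_\ell[r']$. Branch $(\ell,X)$, and replace the thread by $(\ell,X_0,\psi,z0,r',h')$ and $(\ell',X_1,\psi,z1,r',h')$.

This defines $\mathcal U$. By Proposition 6(c), the reserve of a thread in $C_k$ is $(2^{-k-1-|\psi|}p(z),0)$-dense, where $|\psi|$ is the number of entries of $\psi$.

Now fix $\mathbf M$ and $\rho$, and let $C_k$ be the corresponding cell. Call a thread of this cell *true* if the following hold.

- The table $\psi$ agrees with the oracle of $\mathbf M$. Each of its queries is asked by $\mathbf M$ on a prefix of $T_\ell$ whose length is at most the stage at which the thread was created.
- $h$ is not a grammar for $L_\ell$.
- If $z$ is non-empty, then $\mathbf M(T_\ell[r])=h$, and $\mathbf M$ has made at least $|z|-1$ mind changes on $T_\ell[r]$.

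The initial thread is true. Every true thread eventually has an event, because $\mathbf M$ converges on $T_\ell$ to a grammar for $L_\ell$, which is not in $\{?,h\}$.

After an event of type 1, the successor with the correct answer is true. At an event of type 2, $\mathbf M$ has made at least $|z|$ mind changes on $T_\ell[r']=T_{\ell'}[r']$. The grammar $h'$ is wrong for at least one of $L_\ell$ and $L_{\ell'}$, and the corresponding successor is true.

We thus obtain an infinite sequence of true threads. In each of them $|\psi|\le q(\ell)$. Events of type 1 enlarge $\psi$ and keep $\ell$, so infinitely many events are of type 2.

Let $z$ be the limit of the strings along the sequence. Let $\ell_a$ be the index of the thread that has an event of type 2 with a string of length $a$. Then $\mathbf M$ makes at least $a$ mind changes on $T_{\ell_a}$. Since $\mathbf M$ converges on each $T_\ell$, the sequence $(\ell_a)$ is not eventually constant, so $z$ has infinitely many ones. Finally, if $z(a)=1$, Proposition 6(a) gives
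$$\ell_{a+1}\le d\,2^{k+1+q(\ell_a)}/p(z[a]).$$
So we have a $(q,\rho)$-run. ∎

An equality test costs the adversary much less than an arbitrary question. It can preserve the answer by withdrawing two indices from the reserves. However, a learner may test indices that are being used against other learners. We resolve this conflict by a finite injury argument.

**Theorem 8** *Suppose $g:N\to N$ is recursive and $\rho\in(0,1)$ is rational. Suppose that $a-g(\ell_a)$ is unbounded above on every $(q,\rho)$-run. Then $g$ is insufficient for $q$.*

**Proof.** Statement (i) of Definition 2 fails on $\mathcal U$, by Theorem 7. To refute (ii), we build an antichain meeting the following requirements, where $k=\langle e,c\rangle$.

> $R_k$: Machine $e$, as an equality learner, does not learn the family with $\mathbf Q\le2^q$ and $\mathbf F\le g+c$.

Requirement $R_k$ makes successive *attempts*, the $t$-th one in the cell $C_{\langle k,t\rangle}$. An attempt has one or two threads $(\ell,X,z,r,h)$ and a finite set $P_k$ of *protected* indices. It begins with $P_k=\emptyset$ and one initial thread, defined as in Theorem 7 but without $\psi$.

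The *provisional answer* to a test is "equal" if its two indices currently have the same leader, and "different" otherwise. For each test, the provisional answers converge to the correct one.

A thread of $R_k$ is *ready* at stage $s$ if $|z|\le g(\ell)+c$ and there is an $r'$ with $r\le r'\le s$ such that, using provisional answers:

- the computations of machine $e$ on $T_\ell[0],\ldots,T_\ell[r']$ halt within $s$ steps;
- together they make at most $2^{q(\ell)}$ distinct tests;
- the last of them outputs some $h'\notin\{?,h\}$.

At stage $s$, the least $k\le s$ with a ready thread, if there is one, *acts*. It takes its first ready thread and the least such $r'$, and does the following.

1. Let $P_k$ be the set of indices occurring in these tests, and remove $P_0\cup\cdots\cup P_k$ from $X$.
2. Branch $(\ell,X)$. Replace all threads of the attempt by $(\ell,X_0,z0,r',h')$ and $(\ell',X_1,z1,r',h')$.
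3. Start a new attempt for every $R_{k'}$ with $k<k'\le s$.

Indices that are removed from a reserve, or whose thread is discarded, keep their leaders.

We show by induction that each $R_k$ acts finitely often and is met. Once the earlier requirements have stopped acting, $R_k$ is in its final attempt, and $P_0\cup\cdots\cup P_{k-1}$ is a fixed set, of size $t_0$ say.

During this attempt no member of $P_k$ changes its leader. So the computations used in one action remain valid, and they are repeated in the next action. Hence $P_k$ only grows, and all these computations use correct answers. Up to and including an action with index $\ell$, at most $t_0+2^{q(\ell)+1}$ indices have therefore been removed in step 1.

Suppose that $R_k$ acts infinitely often. Each acting thread is a successor of the previous one, so the acting threads define a sequence $z$ and indices $\ell_a$. By readiness, $a\le g(\ell_a)+c$ for all $a$. In particular, $z$ has infinitely many ones. If $z(a)=1$, then Proposition 6 gives
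$$\ell_{a+1}\le\frac{d+t_0+2^{q(\ell_a)+1}}{\delta\,p(z[a])},$$
where $\delta>0$ depends only on the cell. This is a $(q,\rho)$-run on which $a-g(\ell_a)$ is bounded above, contrary to the hypothesis. So $R_k$ acts finitely often.

Suppose now that machine $e$ learns the family within the bounds in $R_k$. Among the final threads of $R_k$, choose one for which $h$ is not a grammar for $L_\ell$. On some $T_\ell[r']$ with $r'\ge r$, the machine outputs a grammar $h'\ne h$. The computations of the earlier actions are correct, so by then it has made at least $|z|$ mind changes. Hence $|z|\le g(\ell)+c$. It has made at most $2^{q(\ell)}$ tests, and their provisional answers are eventually correct. The thread is therefore ready at all large stages, and $R_k$ acts again. This is a contradiction. ∎

## 5 The Trade-off between Information and Mind Changes

It remains to compare Theorems 3 and 8. When applying Theorem 8 to a bound with a real coefficient, we increase the coefficient slightly to a rational, and use a recursive integer-valued function within $O(1)$ of the resulting bound.

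We begin with arbitrary $q$. Recall that
$$n_0=0,\qquad n_{j+1}=2^{q(n_j)+j},\qquad J_q(n)=\max\{j:n_j\le n\}.$$
The sequence $(n_j)$ is strictly increasing, so $J_q$ is recursive, non-decreasing and unbounded.

**Theorem 9** *Suppose $q$ is non-decreasing and recursive. Then,*

*(a) $\frac43J_q$ is sufficient for $q$;*

*(b) $cJ_q$ is insufficient for $q$ whenever $0\le c<1$;*

*(c) every oracle learner $\mathbf M$ for $\mathcal U$ with $\mathbf Q_{\mathbf M}\le q$ satisfies $\mathbf F_{\mathbf M}(n)\ge J_q(n)-O(1)$ for all $n$.*

**Proof.** (a) Apply Theorem 3 with $m_j=n_j$ and $\rho=3/4$. The left side of (1) is $1$, and $H(3/4)>3/4$.

(b) Given a $(q,1/2)$-run with constant $C$, choose $k$ with $\ell_0\le n_k$ and $C\le2^k$. Then $\ell_a\le n_{a+k}$ for all $a$. Indeed, if this holds for $a$, then either $\ell_{a+1}=\ell_a$ or
$$\ell_{a+1}\le2^{q(n_{a+k})+a+k}=n_{a+k+1}.$$
Thus $J_q(\ell_a)\le a+k$, and Theorem 8 applies.

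(c) Apply the same estimate to the run given by Theorem 7. It yields $\mathbf F_{\mathbf M}(n_{a+k})\ge a$ for all $a$. ∎

For $q=0$, part (c) is the classical logarithmic lower bound. In general it shows that the information needed for speed-up must grow with the speed-up desired.

**Corollary 10** *(a) Every unbounded non-decreasing recursive $h$ is sufficient for some $q$.*

*(b) For every $q$, some unbounded non-decreasing recursive $h$ is insufficient for $q$.*

**Proof.** (a) Choose $q$ with $h(2^{q(n)})\ge2n+2$ for all $n$. Then $h(n_{j+1})\ge2(j+1)$, so $h\ge2J_q$. (b) Take $h=\lfloor J_q/2\rfloor$. ∎

For logarithmic $q$, a better choice of $\rho$ removes the factor $4/3$. In the remaining upper bounds we use
$$m_j=j\,2^{\lfloor Y_j\rfloor}$$
for a computable non-decreasing sequence of non-negative rationals $Y_j$. Then $0=m_0<m_1<\cdots$ and $\log m_j=Y_j+O(\log j)$.

**Theorem 11** *Suppose $q$ is non-decreasing and recursive, $q(n)=(\theta+o(1))\log n$, and $c>0$.*

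*(a) If $0\le\theta<1$, then $c\log n$ is sufficient for $q$ when $c>1-\theta$, and insufficient when $c<1-\theta$.*

*(b) If $\theta>1$, then $c\log\log n$ is sufficient for $q$ when $c>1/\log\theta$, and insufficient when $c<1/\log\theta$.*

**Proof.** (a) Suppose $c>1-\theta$. Choose a rational $x$ with $2/c<x<2/(1-\theta)$. Take $Y_j=xj$ and $\rho=1/2$. The left side of (1) is $(1-\theta)x<2$. Theorem 3 gives the bound $2J(n)\le(2/x)\log n+O(1)$.

For the lower bound, take any $\theta'\in(\theta,1)$. Then
$$\log n_{j+1}\le\theta'\log n_j+j+O(1).\tag{4}$$
So $\log n_j\le j/(1-\theta')+O(1)$, and $J_q(n)\ge(1-\theta')\log n-O(1)$. Choose $\theta'$ with $c<1-\theta'$ and apply Theorem 9(b).

(b) Suppose $c>1/\log\theta$. Choose rationals $x\in(1,\theta)$ and $\rho\in(0,1)$ with $1/(\rho\log x)<c$, and take $Y_j=x^j$. Then $\log m_{j+1}-q(m_j)=(x-\theta+o(1))x^j$ is eventually negative, so (1) holds. Also $J(n)\le\log\log n/\log x+O(1)$.

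For the lower bound, (4) holds for every $\theta'>\theta$ and gives $\log n_j=O((\theta')^j)$. Hence $J_q(n)\ge\log\log n/\log\theta'-O(1)$. Choose $\theta'$ with $c<1/\log\theta'$ and apply Theorem 9(b). ∎

In part (a) the learner uses its conjectures mainly to reduce weight, and in part (b) mainly to eliminate least candidates. At $\theta=1$ the two uses must be balanced. For $c>0$, put
$$\Lambda(c)=\min_{0<\rho\le1}\left(\frac2{c\rho}-cH(\rho)\right).$$
The expression tends to $+\infty$ as $\rho\to0$, and its derivative tends to $+\infty$ as $\rho\to1$. So the minimum is attained in $(0,1)$. The function $\Lambda$ is continuous and decreases strictly from $+\infty$ to $-\infty$. Let $\gamma$ be its inverse.

**Theorem 12** *Suppose $q$ is non-decreasing and recursive, $\lambda$ is real, and*
$$q(n)=\log n+(\lambda+o(1))\sqrt{\log n}.$$
*Then,*

*(a) $c\sqrt{\log n}$ is sufficient for $q$ when $c>\gamma(\lambda)$;*

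*(b) $c\sqrt{\log n}$ is insufficient for $q$ when $0<c<\gamma(\lambda)$.*

**Proof.** In both parts we may assume that $c$ is rational.

(a) Since $\Lambda(c)<\lambda$, there is a rational $\rho\in(0,1)$ with $2/(c\rho)-cH(\rho)<\lambda$. Multiplying by $x=1/(c\rho)$ gives
$$2x^2-\lambda x<H(\rho)/\rho.$$
Take $Y_j=x^2j^2$. Then $\log m_{j+1}-q(m_j)=(2x^2-\lambda x+o(1))j$, so (1) holds. Theorem 3 gives the bound
$$J(n)/\rho\le\sqrt{\log n}/(x\rho)+O(1)=c\sqrt{\log n}+O(1).$$

(b) For $\rho\in(0,1)$, put
$$\alpha=-\log(1-\rho),\qquad\beta=\log\frac\rho{1-\rho}.$$
Then $\alpha>0$, $H(\rho)=\alpha-\beta\rho$ and $H'(\rho)=-\beta$. At a point $\rho$ where the minimum defining $\Lambda(c)$ is attained, the derivative vanishes. This gives $\beta=2/(c\rho)^2>0$, and hence
$$\Lambda(c)+\alpha c=\frac2{c\rho}+c\beta\rho=\frac4{c\rho}=\sqrt{8\beta}.$$
We have $\lambda<\Lambda(c)$. By continuity, we can therefore fix a rational $\rho$ with $\beta>0$, and a number $\mu>0$, such that
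$$\lambda+\alpha c<\mu<\sqrt{8\beta}.$$

By Theorem 8, it suffices to show that no $(q,\rho)$-run satisfies
$$a\le c\sqrt{\log\ell_a}+O(1)\quad\text{for all }a.\tag{5}$$
Suppose that one does. Let $a_0<a_1<\cdots$ be the positions of the ones in $z$, and put $y_j=\log\ell_{a_j}$. By (5), $y_j\to\infty$.

The string $z[a_j]$ has $j$ ones, so $-\log p(z[a_j])=\alpha a_j-\beta j$. Also $\ell_{a_{j+1}}=\ell_{a_j+1}$. By Definition 5 and (5), for all large $j$,
$$y_{j+1}\le q(\ell_{a_j})+\alpha a_j-\beta j+O(1)\le y_j+\mu\sqrt{y_j}-\beta j.\tag{6}$$
In particular, $\sqrt{y_{j+1}}\le\sqrt{y_j}+\mu/2$. Hence $x=\limsup_j\sqrt{y_j}/j$ is finite. Summing (6) gives
$$y_j\le\left(\frac{\mu x-\beta}2+o(1)\right)j^2 .$$
Dividing by $j^2$ and taking the upper limit, we obtain $2x^2-\mu x+\beta\le0$. This is impossible, because $\mu^2<8\beta$. ∎

For $\lambda=0$, the equation $\Lambda(c)=0$ says that $c^2\max_\rho\rho H(\rho)=2$. The maximum is approximately $0.617$, attained near $\rho=0.70$, so $\gamma(0)\approx1.80$. This case includes every $q$ for which the number $2^{q(n)}$ of tests is $\Theta(n)$.

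## 6 Conclusion

For antichains, the logarithmic bound and arbitrary speed-up are the two ends of one trade-off. In the worst case, it is governed up to a factor of $4/3$ by the recurrence $n_{j+1}=2^{q(n_j)+j}$. It changes character at about $\log n$ questions, or $n$ equality tests, where the number of mind changes is of order $\sqrt{\log n}$. Our lower bounds use graphs of total functions presented in their natural order, so they hold for function learning as well.

We have not determined the exact constant for every $q$. We have also left computation on the numbering free of charge. For automatic families equality is decidable, and the obstacle is the learner's memory. The automatic version of the question of Jain and Kinber therefore needs a different measure, and is not addressed here.
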